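# Second-Order Minimax $L_2$-Separation in Testing the Sobolev-type Regularity of a Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is observed in Gaussian white noise of level $n^{-1/2}$. For Sobolev balls of smoothness $s>t>0$ we test
$$H_0:\ f\in B_s(R)\quad\text{vs.}\quad H_1:\ f\in B_t(R),\ \inf_{h\in B_s(R)}\|f-h\|_{L_2}>\rho .$$
Gutzeit proved that the minimax separation distance $\rho^*$ has order $n^{-t/(2t+1/2)}$, as does the distance $\rho_0^*$ for signal detection. We determine the sign and the exact order of $\rho^{*2}-\rho_0^{*2}$ for all $s>t>0$. The sign changes at $s=1/4$. For $s>1/4$ the composite problem is strictly harder than signal detection, and the difference has order $(\sqrt{\ln n}/n)^{4s/(4s+1)}(\ln n)^{-4}$. For $s\le 1/4$ it is strictly easier, and we give an explicit asymptotic equivalent of the difference.

## 1. Introduction

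Let $f\in L_2=L_2([0,1])$ be unknown and let $B$ be a standard Brownian motion. The observation is
$$\mathrm dY(x)=f(x)\,\mathrm dx+n^{-1/2}\,\mathrm dB(x),\qquad x\in[0,1].$$

**Testing problem**

Fix $s>t>0$, $R>0$ and $\eta\in(0,1)$. The Sobolev balls $B_s(R)\subset B_t(R)$ are defined in Section 2. Let $\widetilde B_{s,t}(R,\rho)$ consist of the functions in $B_t(R)$ whose $L_2$-distance from $B_s(R)$ exceeds $\rho$. The minimax separation distance is
$$\rho^*=\inf\Big\{\rho>0:\ \exists\text{ test }\varphi,\ \ \sup_{f\in B_s(R)}\mathbb P_f(\varphi=1)+\sup_{f\in\widetilde B_{s,t}(R,\rho)}\mathbb P_f(\varphi=0)\le\eta\Big\}.$$
Replacing $B_s(R)$ by $\{0\}$ in both hypotheses gives the signal-detection distance $\rho_0^*$. We prove that, as $n\to\infty$,
$$\rho^{*2}-\rho_0^{*2}\asymp\Big(\frac{\sqrt{\ln n}}{n}\Big)^{\frac{4s}{4s+1}}\frac1{(\ln n)^{4}}\qquad\text{if }s>\tfrac14,\tag{1.1}$$
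$$\rho_0^{*2}-\rho^{*2}\asymp n^{-\frac{4t+2\gamma}{4t+1}},\quad \gamma=\frac{2(s-t)(2s-t)}{4s-3t},\qquad\text{if }s\le\tfrac14.\tag{1.2}$$
In (1.2) we also find the exact constant.

**Related questions and literature**

Signal detection is well understood. The rate $\rho_0^*\asymp n^{-t/(2t+1/2)}$ is due to Ingster (see [8]), and the sharp constant for ellipsoids to Ermakov [6]. Later work treats sharp adaptation [9], null hypotheses given by the vanishing of a quadratic functional [5], and small error probabilities [12].

Regularity tests arise in the construction of adaptive confidence sets. The arguments of Bull and Nickl [2] give the signal-detection rate for $s\ge2t$. Carpentier [4] obtained this rate for all $s>t$ when the balls constrain each resolution separately. The closest work is that of Gutzeit [7], who studied the present problem and proved, for large $n$,
$$C_\eta\, n^{-\frac t{2t+1/2}}\le\rho^*\le\Big(\frac{1346}{\sqrt\eta}+\frac R{1-2^{-t}}\Big)n^{-\frac t{2t+1/2}}.\tag{1.3}$$
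We know of no sharper bounds in the literature. That paper is motivated by the question of how the size of the null hypothesis affects the separation. For other convex hypotheses the effect is visible in the rate [1, 10, 11]. Here it is invisible in (1.3), and (1.1)–(1.2) identify it.

Several of our tools are known. The quadratic test and the first-order least favourable signal are Ermakov's. Polynomial approximation and moment matching for non-smooth functionals go back to Lepski, Nemirovski and Spokoiny [13]. Cai and Low [3] combine them with a pilot sample. Moment matching is used for testing in [1, 10, 11], and its link with Chebyshev extrapolation is exploited in [15]. The main new ingredients are a multiresolution polynomial majorant of the squared distance to $B_s(R)$ (Lemma 5.4), a geometric bound for $s\le1/4$ (Lemma 5.6), and the priors of Section 6.2, which couple low and high resolutions.

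## 2. Setting

Constants $c,C>0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,t,R,\eta$ and a parameter $\varepsilon$ introduced below. All remainders are uniform in $f$, and $n$ is assumed large.

**Wavelet transform and associated Sobolev ball**

As in [7], let $(\psi_{j,k})_{j\ge2,\,1\le k\le2^j}$ be an orthonormal wavelet basis and put
$$B_r(R)=\Big\{g\in L_2:\ \sum_{j\ge2}4^{jr}\sum_k\langle g,\psi_{j,k}\rangle^2\le R^2\Big\}.$$
We abbreviate
$$d_j=2^j,\quad a_j=4^{js},\quad b_j=4^{jt},\quad Q=nR^2,\quad L=\ln n,\quad N=n^{\frac2{4t+1}},\quad K=(n/\sqrt L)^{\frac2{4s+1}}.$$
Thus $Q\asymp N^{2t+1/2}\asymp K^{2s}\sqrt{KL}$.

**Discrete observation scheme**

Observing $Y$ amounts to observing the independent vectors
$$X_j=\sqrt n\Big(\int\psi_{j,k}\,\mathrm dY\Big)_k\sim\mathcal N(\theta_j,I_{d_j}),\qquad\theta_j=\sqrt n\,(\langle f,\psi_{j,k}\rangle)_k.$$
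We call $\mu=(\mu_j)_{j\ge2}$, with $\mu_j=|\theta_j|^2$, the *profile* of $f$. Setting its entries above level $l$ to zero gives $\mu^{\le l}$.

We have $f\in B_t(R)$ if and only if $\sum b_j\mu_j\le Q$. Likewise $f\in B_s(R)$ if and only if $\sum a_j\mu_j\le Q$, and such a profile is called *null*. The closest point of $B_s(R)$ is parallel to $f$ on each level, so
$$D(\mu):=n\inf_{h\in B_s(R)}\|f-h\|_{L_2}^2=\inf_{\mu'\text{ null}}\sum_j\Big(\sqrt{\mu_j}-\sqrt{\mu_j'}\Big)^2.$$

**The signal-detection benchmark**

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\eta/2)>0$. Define
$$\bar r=\min_{\nu>0}\{\nu Q+2z\sigma(\nu)\},\qquad\sigma(\nu)^2=2\sum_jd_j(1-\nu b_j)_+^2.$$
From now on $\nu$ denotes a minimiser, and
$$\sigma=\sigma(\nu),\qquad w_j=(1-\nu b_j)_+,\qquad J=\max\{j:w_j>0\},\qquad\bar\mu_j=4z\,d_jw_j/\sigma.$$
Since $\sigma(x)\asymp x^{-1/(4t)}$ as $x\to0$, we have
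$$\nu\asymp N^{-2t},\qquad d_J\asymp N,\qquad\sigma\asymp\nu Q\asymp\bar r\asymp\sqrt N,\qquad w_j\ge1-4^{-t}\ \ (j<J).\tag{2.1}$$
The first-order condition for $\nu$ is the first of the following identities. The others then follow from the definitions:
$$\sum b_j\bar\mu_j=Q,\qquad\sum w_j\bar\mu_j=2z\sigma,\qquad\sum\bar\mu_j=\bar r,\qquad\sum\frac{\bar\mu_j^2}{2d_j}=4z^2.\tag{2.2}$$
Ermakov's argument, with a Berry–Esseen bound in place of the central limit theorem, gives
$$n\rho_0^{*2}=\bar r+O(1).\tag{2.3}$$
For completeness we prove (2.3) in Sections 5.1 and 6.1.

## 3. Main results

Put $m=\sum_j\bar\mu_j/a_j$. The size of the second-order term in $n\rho^{*2}$ is
$$G=\begin{cases}\sqrt{KL}\;L^{-4},&s>1/4,\\[1mm] \displaystyle\min_{j\ge2}\Big\{\nu Q\frac{b_j}{a_j}+3\Big(\frac{Qa_jm^2}4\Big)^{1/3}\Big\},&s\le1/4.\end{cases}\tag{3.1}$$
For $s\le1/4$ we have $m\asymp N^{1/2-2s}$. The two terms in the minimum then have orders $\sqrt N\,d_j^{-2(s-t)}$ and $\sqrt N\,(d_j^{2s}N^{2t-4s})^{1/3}$. Hence a minimising level satisfies $d_j/N\asymp N^{-\gamma/(2s-t)}$, and
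$$G\asymp N^{1/2-\gamma},\qquad s-t<\gamma<2(s-t)<\tfrac12.\tag{3.2}$$

Note that $K/N\le N^{-4(s-t)/(4s+1)}$, which is at most $N^{-2(s-t)}$ when $s\le1/4$. In both cases we can therefore fix $\kappa>0$ such that
$$n^\kappa\le G\le n^{-\kappa}\sqrt N,\qquad Kn^{2\kappa}\le G\sqrt N.$$
The corresponding scale for error probabilities is $\delta=G/\sigma$. It satisfies
$$\delta\lesssim n^{-\kappa},\qquad N^{-1/2}=o(\delta),\qquad LKn^\kappa/N=o(\delta).\tag{3.3}$$

### 3.1. Upper Bound

**The test**

Fix $\varepsilon\in(0,1/4)$ and let $J_0$ be the largest $j$ with $d_j\le Kn^\kappa$. On the high levels we use
$$T=\sum_{j>J_0}w_j(|X_j|^2-d_j),\qquad\sigma_T^2=2\sum_{j>J_0}d_jw_j^2.$$
Here $\sigma_T\le\sigma$ and $\sigma_T/\sigma\to1$.

The levels $j\le J_0$ are split into two independent samples. The first, the *pilot*, either rejects $H_0$ or localises the profile (Section 5.1). The second yields a statistic $S$, defined in (5.7), which accounts for the contribution of these levels to $D(\mu)$.

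For $s\le1/4$ we need one more statistic. Put $\mathcal T=\{J-k_0+1,\dots,J\}$ and $M(\mu)=\sum_{j\in\mathcal T}\mu_j/a_j$. Since $2s<1$, we can fix $k_0\ge1$, independent of $n$, with $M(\bar\mu)\ge(1-\varepsilon)m$. Let
$$U=\beta T-a_J\sum_{j\in\mathcal T}\frac{|X_j|^2-d_j}{a_j},\qquad\beta=\frac{\sigma a_JM(\bar\mu)}{2z\sigma_T^2}\asymp1.$$
This choice of $\beta$ makes $T$ and $U$ uncorrelated at $f=0$. The variance $\sigma_U^2$ of $U$ at $f=0$ has order $N$, because its weights are bounded and level $J-k_0$ alone contributes this order. Define $x_n\asymp\sqrt L$ by $\Phi(-x_n)=\delta/L$.

The test $\varphi$ rejects if at least one of the following occurs:

- the pilot rejects;
- $T+S>z\sigma_T$;
- $s\le1/4$ and $U>x_n\sigma_U$.

**Theorem 3.1.** *There is $C>0$ such that, for all large $n$,*
$$\sup_{f\in B_s(R)}\mathbb P_f(\varphi=1)+\sup_{f\in\widetilde B_{s,t}(R,\rho)}\mathbb P_f(\varphi=0)<\eta$$
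*whenever*
$$n\rho^2\ge\begin{cases}\bar r+CG,&s>1/4,\\ \bar r-(1-3\varepsilon)G,&s\le1/4.\end{cases}$$

The test uses auxiliary random variables, but these can be generated from the data. The fractional part of a large multiple of the unused coordinate $X_{J+1,1}$ is arbitrarily close to uniform in total variation, uniformly in $f$. This suffices because the inequality in the theorem is strict.

### 3.2. Remark on the relation to [7]

The lower bound in [7] uses only the null function $f=0$. Both of our lower bounds use non-zero null functions. The following heuristic, which ignores logarithms and assumes $s<1/2$, explains the threshold $1/4$.

On a level of dimension $K$, the squared radius of the null ball is comparable to the noise $\sqrt K$ in $|X_j|^2$. An alternative can hide a squared distance of about $\sqrt K$ there, which makes testing harder.

However, the closest null function can then spend part of its Sobolev budget on the high levels. This lowers the squared distance by about $\sqrt{Qm}\approx\sqrt K\,(K/N)^{s-1/4}$, which makes testing easier.

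For $s>1/4$ the first effect dominates. For $s\le1/4$ the second does, and the least favourable alternative limits it by exhausting the null budget at a much lower level. The minimum in (3.1) selects that level.

### 3.3. Lower Bound

**Theorem 3.2.** *There is $c>0$ such that, for every $\varepsilon>0$ and all large $n$,*
$$n\rho^{*2}\ge\begin{cases}\bar r+cG,&s>1/4,\\ \bar r-(1+2\varepsilon)G,&s\le1/4.\end{cases}$$
*This also holds if randomised tests are allowed.*

Since $G\to\infty$ and $\varepsilon$ is arbitrary, the two theorems and (2.3) give the main conclusion.

**Corollary 3.3.** *For all $s>t>0$, $R>0$ and $\eta\in(0,1)$,*
$$\rho^{*2}-\rho_0^{*2}\asymp\frac Gn\quad\text{if }s>\tfrac14,\qquad\qquad\rho^{*2}-\rho_0^{*2}=-(1+o(1))\frac Gn\quad\text{if }s\le\tfrac14.$$
*In particular, (1.1) and (1.2) hold.*

As a by-product, $\rho^*=(1+O(\delta))\sqrt{\bar r/n}$, which closes the gap between the constants in (1.3).

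## 4. Alternative settings

**Different radii**

Suppose the null ball has another fixed radius $R_0>0$. The proofs apply with $nR_0^2$ in place of $Q$ wherever $Q$ describes the null ball, including both occurrences in (3.1). The quantities $\bar r$, $\nu$ and $m$ are unchanged.

**Open problems**

We do not identify the constant in (1.1). Our results are asymptotic, whereas the upper bound in [7] is non-asymptotic. The proofs use the dyadic structure of the balls and knowledge of $t$, so ellipsoids with Fourier weights and adaptation to $t$ are not covered.

## 5. Proof of Theorem 3.1

### 5.1. General preparations

**Distance to the null hypothesis**

For $\lambda>0$ put
$$\Lambda_\lambda(\mu)=\sum_j\frac{\lambda a_j}{1+\lambda a_j}\,\mu_j-\lambda Q.$$

**Lemma 5.1.** *We have $D(\mu)\ge\Lambda_\lambda(\mu)$ for all $\lambda>0$, with equality for some $\lambda$ if $D(\mu)>0$. Moreover, $D(\mu)\le D(\mu^{\le l})+\sum_{j>l}\mu_j$.*

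*Proof.* The function $x\mapsto(\sqrt{\mu_j}-x)^2+\lambda a_jx^2$ has minimum $\lambda a_j\mu_j/(1+\lambda a_j)$, attained at $x_j=\sqrt{\mu_j}/(1+\lambda a_j)$. Summing over $j$ gives the inequality. If $\mu$ is not null, continuity yields a $\lambda$ with $\sum a_jx_j^2=Q$, and equality follows. For the last claim, use the null profile closest to $\mu^{\le l}$, which vanishes above $l$. ∎

**Normal approximation**

We use the following bound [14, Theorem 1.1]. Let $V_k$ be independent centred vectors in $\mathbb R^d$ whose sum has identity covariance. Then the probability that the sum lies in a given measurable convex set differs from its standard Gaussian value by at most $(42d^{1/4}+16)\sum\mathbb E|V_k|^3$.

**Lemma 5.2.** *Let $(c_j)_{j\le J}$ be uniformly bounded weights with $\sum d_jc_j^2\asymp N$ and $\sum c_j^2\mu_j\lesssim\sqrt N$. Then*
$$\Big(2\sum d_jc_j^2\Big)^{-1/2}\sum c_j(|X_j|^2-d_j-\mu_j)$$
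*has distribution function $\Phi+O(N^{-1/2})$, uniformly. For two such sequences with $\sum d_jc_jc_j'=0$, the joint distribution function is $\Phi(x)\Phi(x')+O(N^{-1/2})$, uniformly.*

*Proof.* Since $\operatorname{Var}|X_j|^2=2d_j+4\mu_j$, the covariance matrix is $I+O(N^{-1/2})$. Replacing it by $I$ changes a Gaussian law by $O(N^{-1/2})$ in total variation. Split each sum into single coordinates. Their third absolute moments add up to at most $CN^{-3/2}\big(N+(\sum c_j^2\mu_j)^{3/2}\big)\lesssim N^{-1/2}$. The cited bound now applies. ∎

For $f\in B_t(R)$ and $l\ge1$, the inequality $w_j\ge1-\nu b_j$ gives
$$\sum_{j>l}w_j\mu_j\ge\sum_{j>l}\mu_j-\nu Q+\nu\sum_{j\le l}b_j\mu_j.\tag{5.1}$$
Also $\operatorname{Var}T\le\sigma^2+4\,\mathbb ET$. By Chebyshev's inequality there is a constant $C_*$ such that
$$\mathbb ET>C_*\sigma\quad\Longrightarrow\quad\mathbb P\big(T\le(z+1)\sigma\big)\le\eta/4.\tag{5.2}$$

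These facts prove the upper half of (2.3). Extend the sum defining $T$ to all levels and reject when it exceeds $z\sigma$. If $\sum\mu_j>\bar r+C$, its mean is at least $2z\sigma+C$ by (5.1). By Lemma 5.2 and the argument for (5.2), the sum of errors is at most
$$\eta/2+\max\{\eta/4,\ \Phi(-z-C/\sigma)\}+O(N^{-1/2}).$$
This is less than $\eta$ for a large constant $C$.

**The pilot**

For $j\le J_0$ let $Z_j,Z_j'\sim\mathcal N(0,I_{d_j})$ be independent of each other and of the data. The vectors $X_j+Z_j$ and $X_j-Z_j$ are independent with law $\mathcal N(\theta_j,2I)$. With $\mathrm i$ the imaginary unit, define
$$\hat\mu_j=|X_j+Z_j|^2-2d_j,\qquad\zeta_j=\sum_k\big(X_{j,k}-Z_{j,k}+\mathrm i\sqrt2\,Z'_{j,k}\big)^2.$$
The families $\hat\mu$, $\zeta$ and $(X_j)_{j>J_0}$ are independent.

The complex noise in each coordinate of $\zeta_j$ is rotation invariant, so its positive integer powers have mean zero. Therefore
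$$\mathbb EP(\zeta)=P(\mu)\quad\text{for every polynomial }P\text{ in the levels }j\le J_0.\tag{5.3}$$

Write $\|V\|_{(L)}=(\mathbb E|V|^L)^{1/L}$ and
$$e_j=\sqrt{Ld_j}+L,\qquad\omega_j(x)=\sqrt{Lx}+e_j.$$
For independent standard Gaussian vectors $g,g'$ in $\mathbb R^{d_j}$, we have the standard bounds $\|\langle\theta_j,g\rangle\|_{(L)}\lesssim\sqrt{L\mu_j}$ and $\||g|^2-d_j\|_{(L)}\lesssim e_j$. Also, $2\langle g,g'\rangle$ has the law of $|g|^2-|g'|^2$. Hence
$$\|\hat\mu_j-\mu_j\|_{(L)}+\|\zeta_j-\mu_j\|_{(L)}\lesssim\omega_j(\mu_j).\tag{5.4}$$

Let $\mathcal C$ be the set of non-negative vectors $(x_j)_{j\le J_0}$ with $|\hat\mu_j-x_j|\le C_0\,\omega_j(x_j)$ for all $j$. For a large constant $C_0\ge1$, Markov's inequality and a union bound show that
$$\Omega=\{(\mu_j)_{j\le J_0}\in\mathcal C\}$$
has probability at least $1-n^{-2}$.

The set $\mathcal C$ is a product of closed sets. If it is non-empty, let $\tilde\mu$ be its coordinatewise smallest element. The pilot *rejects* if $\mathcal C$ is empty or $\sum a_j\tilde\mu_j>Q$. Under $H_0$ this does not happen on $\Omega$.

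If the pilot does not reject, put $C_1=4C_0+C_0^2$ and
$$\Delta_j=C_1\omega_j(\tilde\mu_j),\qquad\underline\mu_j=(\tilde\mu_j-\Delta_j)_+,\qquad W=Q-\sum_{j\le J_0}a_j\underline\mu_j,\qquad i=\max\{j:a_je_j\le W\}.$$
Thus $W$ is the part of the null budget not yet known to be spent, and $i$ is the level at which it is comparable to the noise.

*For the rest of Section 5 we condition on an outcome of $\hat\mu$ for which $\Omega$ holds and the pilot does not reject.* All bounds are uniform in this outcome.

**Lemma 5.3.** *For $j,k\le J_0$ the following hold.*

1. *$0\le\mu_j-\underline\mu_j\le2\Delta_j$, $\ \omega_j(\mu_j)\lesssim\Delta_j$, and $(\mu_j-\underline\mu_j)^2\lesssim e_j\mu_j$.*
2. *$\sum_{j\le k}a_j\Delta_j\lesssim W+a_ke_k$. For $j>i$ we have $\underline\mu_j=0$ and $\Delta_j\lesssim e_j$.*
3. *The index $i$ exists, $n^c\le d_i\lesssim K$, and $W\asymp a_ie_i$. Consequently $\sum_{j\le i}e_j\lesssim e_i\asymp\sqrt{Ld_i}$ and $\sum_{j\le i}\sqrt{e_j}\lesssim\sqrt{e_i}$.*

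*Proof.* Let $x=|\mu_j-\tilde\mu_j|$. Both vectors lie in $\mathcal C$, so
$$x\le2C_0\omega_j(\tilde\mu_j)+C_0\sqrt{Lx}\le2C_0\omega_j(\tilde\mu_j)+x/2+C_0^2L/2.$$
Hence $x\le\Delta_j$. Together with $\Delta_j\ge e_j\ge L$, this gives the first two claims of part 1.

For the third claim we distinguish two cases.

- If $\tilde\mu_j<2\Delta_j$, then $\Delta_j\le C_1(\sqrt{2L\Delta_j}+e_j)$, so $\Delta_j\lesssim e_j$. It remains to note that $(\mu_j-\underline\mu_j)^2\le2\Delta_j\mu_j$.
- If $\tilde\mu_j\ge2\Delta_j$, then $\mu_j\ge\tilde\mu_j/2\ge e_j$. Hence $\Delta_j^2\lesssim L\tilde\mu_j+e_j^2\lesssim e_j\mu_j$.

Since $\tilde\mu$ is null,
$$W\ge\sum_{j:\ \underline\mu_j>0}a_j\Delta_j.$$
Every level in this sum satisfies $a_je_j\le W$. Every other level falls under the first case above. This proves part 2.

Finally, $\Delta_j^2\ge\underline\mu_j$ and $a_j\ge1$, so the same display gives $W^2\ge\sum a_j\underline\mu_j=Q-W$. Thus $\sqrt n\lesssim W\le Q$, which proves part 3. ∎

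Part 3 does not use $\Omega$, so the construction below is defined whenever the pilot does not reject.

### 5.2. A polynomial bound on $D(\mu^{\le l})$

We need a polynomial that dominates $D$ and is small under $H_0$. For its estimator to have small variance, its degree in $\mu_j$ must decrease as $j$ grows. Iterates of $x\mapsto4x(1-x)$ are rescaled Chebyshev polynomials. We modify the iteration by introducing a few more levels at each step.

Let $q=\lceil4/s\rceil$, so that $a_{j+q}\ge256a_j$. Let $p\ge1$ be an integer with $2^{p+2}\le L$, to be fixed in Section 5.3. Put $l_k=i+qk$ and $l=l_p$. Since $d_l\lesssim KL^q$, we have $l\le J_0$. For $0\le k\le p$ define
$$\xi_k=\frac1W\Big(Q-\sum_{j\le l_k}a_j\mu_j\Big)=1-\frac1W\sum_{j\le l_k}a_j(\mu_j-\underline\mu_j).$$
By Lemma 5.3, $1\ge\xi_0\ge\dots\ge\xi_p$. For $0\le h\le p$ define polynomials in $\mu$ by
$$H_{h,h}=1,\qquad H_{h,k+1}=4H_{h,k}(1-H_{h,k}\xi_k)\quad(h\le k<p),$$
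$$P_h=H_{h,p}\,\xi_p,\qquad\Pi=\sum_{h=0}^p2^{-h-1}P_h^2.$$

**Lemma 5.4.** *If $\mu$ is null, then $\Pi(\mu)\le1$. In all cases,*
$$D(\mu^{\le l})\le C_2\,e_i\,16^{-p}\,\Pi(\mu),$$
*where $C_2$ does not depend on $p$.*

*Proof.* Let $\mu$ be null, so that every $\xi_k\ge0$. Suppose that $H_{h,k}\ge0$ and $y=H_{h,k}\xi_k\in[0,1]$. Then $H_{h,k+1}\ge0$ and
$$0\le H_{h,k+1}\xi_{k+1}\le H_{h,k+1}\xi_k=4y(1-y)\le1.$$
By induction $P_h\in[0,1]$, which gives the first claim.

For the second claim we may assume $x:=-\xi_p>0$, since otherwise $D(\mu^{\le l})=0$. Let $h$ be the smallest index such that $\xi_k\le8^{-k}/4$ for all $k\in\{h,\dots,p\}$. It suffices to show that
$$|P_h|\ge\tfrac12\,4^{p-h}x\qquad\text{and}\qquad D(\mu^{\le l})\lesssim e_i\,32^{-h}x^2,\tag{5.5}$$
because these imply $D(\mu^{\le l})\lesssim e_i16^{-p}2^{-h}P_h^2$.

*First inequality.* As long as $\xi_k>0$, induction gives $0<H_{h,k}\le4^{k-h}$ and $0<H_{h,k}\xi_k\le2^{-k}/4$. Once $\xi_k\le0$, every further step multiplies $H_{h,k}$ by at least $4$. Therefore
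$$H_{h,p}\ge4^{p-h}\prod_{k\ge0}(1-2^{-k}/4)\ge\tfrac12\,4^{p-h}.$$

*Second inequality, case $h=0$.* For $j\le l$ put $\mu_j'=\mu_j-\frac x{1+x}(\mu_j-\underline\mu_j)$. Then $\sum_{j\le l}a_j\mu'_j=Q$. Omitting levels with $\mu_j=0$ and using Lemma 5.3, we get
$$D(\mu^{\le l})\le\sum_{j\le l}\frac{(\mu_j-\mu_j')^2}{\mu_j}\lesssim\frac{x^2}{(1+x)^2}\Big(\sum_{j\le i}e_j+\sum_{i<j\le l}\mu_j\Big)\lesssim e_ix^2.$$
The last step uses $\sum_{i<j\le l}\mu_j\le W(1+x)/a_i$.

*Second inequality, case $h\ge1$.* Let $k=h-1$, so that $\xi_k>8^{-k}/4$. We have $\sum_{l_k<j\le l}a_j\mu_j=W(\xi_k+x)$. Multiplying these entries of $\mu^{\le l}$ by $\xi_k/(\xi_k+x)$ gives a null profile. Hence
$$D(\mu^{\le l})\le\frac W{a_{l_k}}\Big(\sqrt{\xi_k+x}-\sqrt{\xi_k}\Big)^2\le\frac W{a_{l_k}}\,\frac{x^2}{4\xi_k}\lesssim e_i\,256^{-k}\,8^kx^2.$$
This proves (5.5). ∎

### 5.3. Estimation of $\Pi(\mu)$

Let $F_k=4+4|\xi_k(\zeta)|$. By (5.4) and Lemma 5.3,
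$$\|F_k\|_{(L)}\lesssim1+\frac1W\sum_{j\le l_k}a_j\Delta_j\lesssim1+\frac{a_{l_k}e_{l_k}}{a_ie_i},$$
so $\|F_k\|_{(L)}\le C^{k+1}$.

Evaluated at $\zeta$, the recursion gives $\max(1,|H_{h,k+1}|)\le F_k\max(1,|H_{h,k}|)^2$. It follows that
$$|P_h(\zeta)|\le F_p\prod_{k=0}^{p-1}F_k^{\,2^{p-1-k}}.$$
The right side has $2^p$ factors, counted with multiplicity, and $4\cdot2^p\le L$. Hölder's inequality and $\sum_k(k+1)2^{-k}<\infty$ therefore yield
$$\mathbb E|\Pi(\zeta)|^2\le\max_h\mathbb E|P_h(\zeta)|^4\le\exp(C_32^p),\tag{5.6}$$
with $C_3$ independent of $p$.

Now fix $p$ as the largest integer with $2^p\le\min(1/4,\kappa/C_3)\,L$. Then $16^{-p}\asymp L^{-4}$, and the bound in (5.6) is at most $n^\kappa$. Define
$$S=\frac{C_2}\varepsilon\,e_i16^{-p}\big(\operatorname{Re}\Pi(\zeta)-1\big)+\sum_{l<j\le J_0}\operatorname{Re}\zeta_j-\frac W{a_l}.\tag{5.7}$$
We write $\bar S,\bar T,\bar U$ for the conditional means of $S,T,U$. We also introduce the *surplus*
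$$V=\sum_{j>l}\mu_j+\nu\sum_{j\le l}b_j\mu_j+\varepsilon^{-1}D(\mu^{\le l})-D(\mu),$$
which is non-negative by Lemma 5.1.

**Lemma 5.5.** *We have $\mathbb ES^2=o(\delta N)$. Under $H_0$ we have $\bar T+\bar S\le0$. For $f\in B_t(R)$,*
$$\bar T+\bar S\ge2z\sigma+\big(D(\mu)-\bar r\big)+V-Ce_iL^{-4}.\tag{5.8}$$

*Proof.* For $l<j\le J_0$, Lemma 5.3 and (5.4) give $\|\zeta_j\|_{(L)}\lesssim e_j$. Also $W/a_l\lesssim e_i256^{-p}$. Thus
$$\mathbb ES^2\lesssim e_i^2n^\kappa+Ld_{J_0}\lesssim LKn^\kappa,$$
which is $o(\delta N)$ by (3.3).

Under $H_0$ we have $\Pi(\mu)\le1$ and $\sum_{j>l}\mu_j\le W\xi_p/a_l\le W/a_l$. Together with (5.3) and $w_j\le1$, this gives $\bar T+\bar S\le0$.

In general, (5.3) and Lemma 5.4 give
$$\bar T+\bar S\ge\varepsilon^{-1}D(\mu^{\le l})+\sum_{j>l}w_j\mu_j-Ce_iL^{-4}.$$
Now apply (5.1) and $\bar r=\nu Q+2z\sigma$. ∎

### 5.4. Bounds on the surplus for $s\le1/4$

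**Lemma 5.6.** *Let $s\le1/4$, $D(\mu)>0$ and $\bar T\ge z\sigma$.*

1. *We have $V\gtrsim\sqrt{d_i}$. In particular, $e_iL^{-4}=o(V)$.*
2. *If $M(\mu)\ge(1-2\varepsilon)m$, then $V\ge(1-2\varepsilon-o(1))G$.*

*Proof.* Choose $\lambda$ with $D(\mu)=\Lambda_\lambda(\mu)$. Then
$$V=\sum_{j>l}\frac{\mu_j}{1+\lambda a_j}+\nu\sum_{j\le l}b_j\mu_j+F,\qquad F=\varepsilon^{-1}D(\mu^{\le l})-\Lambda_\lambda(\mu^{\le l}).\tag{5.9}$$
For $j\le l$ put
$$y_j=\frac{a_j\mu_j}{1+\varepsilon\lambda a_j},\qquad\alpha_j=(1-\varepsilon)\frac{\lambda a_j}{1+\lambda a_j}.$$
Lemma 5.1 with multiplier $\varepsilon\lambda$ gives $\varepsilon^{-1}D(\mu^{\le l})\ge\lambda(\sum y_j-Q)_+$. Moreover, $\Lambda_\lambda(\mu^{\le l})=\lambda\big(\sum(1-\alpha_j)y_j-Q\big)$. Hence
$$F\ge\lambda\Big(Q-\sum_{j\le l}y_j\Big)_++\lambda\sum_{j\le l}\alpha_jy_j.\tag{5.10}$$
In particular, all three terms of $V$ in (5.9) are non-negative. Since $\sum_{l<j\le J}\mu_j\ge\bar T$, the first term gives
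$$V\gtrsim\frac{\sqrt N}{1+\lambda a_J}.\tag{5.11}$$

*Part 1.* If $\lambda a_i\le1$, then (5.11) and $2s\le1/2$ give $V\gtrsim\sqrt N(d_i/N)^{2s}\gtrsim\sqrt{d_i}$.

Suppose instead that $\lambda a_i>1$. For $j\le i$, (5.10) gives
$$F\ge\frac12\Big(\frac{\lambda a_j}{1+\lambda a_j}\Big)^2\mu_j\ge\frac{a_j^2\mu_j}{8a_i^2}.$$
By Lemma 5.3 it follows that
$$\sum_{j\le i}a_j(\mu_j-\underline\mu_j)\lesssim\sum_{j\le i}a_j\sqrt{e_j\mu_j}\lesssim a_i\sqrt{e_iF}.$$
For $j>i$ we have $\alpha_j\ge1/4$, so (5.10) also gives
$$Q-\sum_{j\le i}a_j\mu_j\le\Big(Q-\sum_{j\le l}y_j\Big)_++\sum_{i<j\le l}y_j\le\frac{4F}\lambda\le4a_iF.$$
The left sides of the last two displays add up to $W\ge a_ie_i$. Thus $e_i\lesssim\sqrt{e_iF}+F$, and therefore $V\ge F\gtrsim e_i\ge\sqrt{d_i}$.

*Part 2.* We may assume $V\le G$. By (5.11) and (3.2),
$$\lambda a_J\gtrsim N^\gamma\to\infty,\qquad\lambda Q/G\gtrsim N^{2\gamma-2(s-t)}\to\infty.$$
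The first term in (5.9) is therefore at least $(1-o(1))M(\mu)/\lambda$. By (5.10) and $\mu_j\ge y_j/a_j$, the other two terms add up to at least
$$Q\min\Big\{\lambda,\ \min_{j\le l}\Big(\lambda\alpha_j+\nu\frac{b_j}{a_j}\Big)\Big\}.$$
This quantity is at most $G=o(\lambda Q)$. So the minimum is attained at a level $j$ with $\alpha_j=o(1)$, and there $\alpha_j=(1-\varepsilon-o(1))\lambda a_j$. We obtain
$$V\ge(1-2\varepsilon-o(1))\Big(\frac m\lambda+\lambda^2Qa_j+\nu Q\frac{b_j}{a_j}\Big).$$
The claim follows from (3.1) and the identity
$$\min_{\lambda>0}\Big(\frac m\lambda+\lambda^2Qa_j\Big)=3\Big(\frac{Qa_jm^2}4\Big)^{1/3}.\tag{5.12}$$
∎

### 5.5. Conclusion

**Acceptance probability**

Let $f\in B_t(R)$ and $\bar T\le C_*\sigma$. Since $\sum_{j\in\mathcal T}\mu_j\lesssim Q/b_J\lesssim\sqrt N$, Lemma 5.2 applies to $T$ and, for $s\le1/4$, to $(T,U)$. These statistics are independent of $S$.

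Apply the lemma conditionally on $S$, and then expand $\Phi$ to second order in $S-\bar S$. The linear term has mean zero, and the remainder is $O(\mathbb ES^2/N)=o(\delta)$. With (3.3) this gives
$$\mathbb P(\varphi=0)=\Phi\Big(z-\frac{\bar T+\bar S}{\sigma_T}\Big)\,\Psi+o(\delta),\tag{5.13}$$
where $\Psi=1$ if $s>1/4$ and $\Psi=\Phi(x_n-\bar U/\sigma_U)$ otherwise.

**Type I error**

Under $H_0$ we have $\bar T\le Q/a_{J_0}\lesssim\sqrt{KL}\le n^{-c}\sigma$, so (5.13) applies. For $s\le1/4$, this also gives $\bar U/\sigma_U\le\beta\bar T/\sigma_U\lesssim n^{-c}$. Since $x_n\asymp\sqrt L$, it follows that $1-\Psi\le(1+o(1))\delta/L$. Using $\bar T+\bar S\le0$, we obtain in both cases
$$\mathbb P(\varphi=1)\le\eta/2+o(\delta).\tag{5.14}$$

**Type II error**

We claim that, under the separation assumed in the theorem,
$$\mathbb P(\varphi=0)\le\eta/2-c\delta.\tag{5.15}$$
If $\bar T>C_*\sigma$, this follows from (5.2) and $\mathbb P(|S|>\sigma)=o(1)$. So assume $\bar T\le C_*\sigma$. By (5.13) and $\sigma_T\le\sigma$, the claim holds whenever $\bar T+\bar S\ge2z\sigma+c'G$ for a fixed $c'>0$.

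*Case $s>1/4$.* Here $e_iL^{-4}\lesssim G$ and $V\ge0$. If the constant in the theorem is large enough, (5.8) gives $\bar T+\bar S\ge2z\sigma+G$.

*Case $s\le1/4$.* Here $D(\mu)>\bar r-(1-3\varepsilon)G$. The quantities $\bar S$, $e_i$ and $G$ are all $o(\sigma)$, so (5.8) gives $\bar T\ge(2z-o(1))\sigma$. Lemma 5.6 therefore applies, and its first part yields
$$\bar T+\bar S\ge2z\sigma-(1-3\varepsilon)G+(1-o(1))V.\tag{5.16}$$
If $M(\mu)\ge(1-2\varepsilon)m$, its second part shows that the right side is at least $2z\sigma+(\varepsilon-o(1))G$, as required.

If $M(\mu)<(1-2\varepsilon)m$, we use $U$. Since $2z\sigma\beta\ge a_JM(\bar\mu)\ge(1-\varepsilon)a_Jm$, we have
$$\bar U=\beta\bar T-a_JM(\mu)\ge(\varepsilon-o(1))a_Jm\ge c\,\sigma_U.$$
Consequently
$$1-\Psi\ge\Phi(c-x_n)\ge e^{cx_n-c^2/2}\,\delta/L,$$
and so $(1-\Psi)/\delta\to\infty$. By (5.16), the first factor in (5.13) is at most $\Phi(-z+\delta)=\eta/2+O(\delta)$. This proves (5.15) in the remaining case.

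Finally, integrate (5.14) and (5.15) over the pilot. The complement of $\Omega$ has probability at most $n^{-2}=o(\delta)$, and on $\Omega$ a rejection by the pilot is never an error. The sum of the two maximal errors is thus at most $\eta-c\delta+o(\delta)<\eta$. ∎

## 6. Proof of Theorem 3.2

### 6.1. Description of the Strategy

For a finitely supported profile $\mu$, let $\overline{\mathbb P}_\mu$ be the law of the data when $\theta_{j,k}=\pm\sqrt{\mu_j/d_j}$ with independent uniform signs. Every test between $\mathbb P_0$ and $\overline{\mathbb P}_\mu$ has sum of errors at least
$$\mathcal A(\mu)=\int\min(\mathrm d\mathbb P_0,\mathrm d\overline{\mathbb P}_\mu).$$
This remains true if the same independent signal is added under both hypotheses on a level where $\mu$ vanishes.

Our alternatives consist of a signal on one low level and a perturbation of $\bar\mu$ above it. The next lemma handles the perturbation. In this section $i$ denotes a deterministic level.

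**Lemma 6.1.** *Let $i\ge1$, $h\in\mathbb R$ and $v\ge0$ satisfy $d_i=o(N)$ and $|h|+\nu v=o(\sqrt N)$. There is a profile $\mu$ supported on $\{i+1,\dots,J\}$, with $\mu_j=(1+o(1))\bar\mu_j$ uniformly on this set, such that*
$$\sum\mu_j=\bar r+h,\qquad\sum b_j\mu_j=Q-v,$$
$$\mathcal A(\mu)=\eta-\Phi'(z)\frac{h+\nu v}\sigma+O\Big(N^{-1/2}+\frac{d_i+h^2+\nu^2v^2}N\Big).$$

*Proof.* Delete the levels $j\le i$ from $\bar\mu$. Their total mass is $O(d_i/\sqrt N)$. Then adjust levels $J-1$ and $J-2$ to satisfy the two linear constraints.

After the second constraint is multiplied by $\nu$, this $2\times2$ system has bounded entries and determinant of order one. The adjustments are therefore $O(|h|+\nu v+d_i/\sqrt N)=o(\sqrt N)$. Since $\bar\mu_{J-1}\asymp\bar\mu_{J-2}\asymp\sqrt N$, the result is a profile of the required form.

Put $u^2=\sum\mu_j^2/(2d_j)$. By (2.2), $\sum w_j(\mu_j-\bar\mu_j)=h+\nu v$, and so
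$$u^2=4z^2+\frac{4z}\sigma(h+\nu v)+O\Big(\frac{d_i+h^2+\nu^2v^2}N\Big).\tag{6.1}$$

The log-likelihood ratio is a sum of $O(N)$ terms, which are independent under both laws. With $\tau=\mu_j/d_j=O(N^{-1/2})$, a coordinate $x$ on level $j$ contributes
$$\ln\cosh(\sqrt\tau x)-\frac\tau2=\frac\tau2(x^2-1)-\frac{\tau^2x^4}{12}+O(\tau^3x^6).$$
Its mean is $-\tau^2/4+O(\tau^3)$ under $\mathbb P_0$ and $\tau^2/4+O(\tau^3)$ under $\overline{\mathbb P}_\mu$. Under both laws its variance is $\tau^2/2+O(\tau^3)$ and its third absolute central moment is $O(\tau^3)$.

The quantity $\mathcal A(\mu)$ is the sum of errors of the test that compares the log-likelihood ratio with zero. The Berry–Esseen bound gives $\mathcal A(\mu)=2\Phi(-u/2)+O(N^{-1/2})$. Insert (6.1) and expand. ∎

Taking $i=1$, $v=0$ and $h=-C$ for a large constant $C$ gives $\mathcal A(\mu)>\eta$. This proves the lower half of (2.3).

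### 6.2. Application to our Problem

**Priors and conclusion for $s\le1/4$**

Let $i$ attain the minimum in (3.1). Under both hypotheses, put the same fixed vector of squared norm $Q/a_i$ on level $i$. Under the null hypothesis all other levels vanish. Under the alternative, add random signs with the profile $\mu$ of Lemma 6.1 for
$$v=Qb_i/a_i,\qquad h=-\nu v-\varepsilon G.$$
The null function lies in $B_s(R)$, and the alternatives lie in $B_t(R)$.

By Lemma 5.1, for every $\lambda>0$ the alternatives satisfy
$$D\ge\frac{\lambda Q}{1+\lambda a_i}-\lambda Q+\sum_{j>i}\mu_j-\frac1\lambda\sum_{j>i}\frac{\mu_j}{a_j}\ \ge\ \bar r+h-\lambda^2Qa_i-(1+o(1))\frac m\lambda.$$
Choosing $\lambda$ as in (5.12) gives $D\ge\bar r-(1+\varepsilon+o(1))G$.

We have $|h|+\nu v\lesssim G$. Also $d_i/N\asymp N^{-\gamma/(2s-t)}=o(\delta)$, because $2s-t<1$. By Lemma 6.1, every test has sum of errors at least
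$$\mathcal A(\mu)=\eta+\Phi'(z)\,\varepsilon\delta+o(\delta)>\eta.$$
This proves the theorem for $s\le1/4$.

**Priors for $s>1/4$**

Choose $i$ with $K\le d_i<2K$, and put $\Theta=Q/a_i\asymp\sqrt{KL}$. Let $p\asymp L$ be an integer with $p\ge\max(2L,\,2\mathrm e^2\Theta^2/d_i)$.

Let $\mathsf T_p$ be the Chebyshev polynomial of degree $p$, and let $y_0,\dots,y_p\in[0,1]$ be the points where $|\mathsf T_p(2y-1)|=1$. Put $y_*=1+p^{-2}$. Lagrange interpolation gives numbers $c_k$ such that $P(y_*)=\sum c_kP(y_k)$ for every polynomial $P$ of degree at most $p$. In particular $\sum c_k=1$. The signs of the $c_k$ alternate in the same way as $\mathsf T_p(2y_k-1)$, so
$$\sum|c_k|=\mathsf T_p(1+2p^{-2})\le\mathsf T_p(\cosh(2/p))=\cosh2<4.$$

Let $\pi_0$ give mass $(c_k)_+$ to each $y_k$. Let $\pi_1$ give mass $(-c_k)_+$ to each $y_k$ and mass $1$ to $y_*$. Divide both measures by their common total mass. The resulting probability measures have the same moments up to order $p$, and $\pi_1(\{y_*\})\ge1/4$. Hence
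$$g(y):=\Theta(\sqrt y-1)_+^2\qquad\text{satisfies}\qquad\bar g:=\int g\,\mathrm d\pi_1\asymp\Theta p^{-4}\asymp G.$$

The priors use independent random signs and the following profiles.

- Under $H_0$, draw $y\sim\pi_0$, give level $i$ the mass $\Theta y$, and set all other levels to zero.
- Under $H_1$, draw $y\sim\pi_1$ and give level $i$ the mass $\Theta y$. Above level $i$ use the profile $\mu(y)$ of Lemma 6.1 with $v=2\Theta b_i$ and $h=h(y)=\bar g/2-g(y)$.

These priors are supported on $B_s(R)$ and $B_t(R)$, respectively. Note that $\nu v\asymp\Theta(K/N)^{2t}=o(G)$.

**Separation**

Every null profile $\mu'$ has $\mu_i'\le\Theta$, so level $i$ contributes at least $g(y)$ to $D$. On the higher levels, the Cauchy–Schwarz inequality gives
$$\sum_{j>i}\Big(\sqrt{\mu_j(y)}-\sqrt{\mu_j'}\Big)^2\ge\bar r+h(y)-2\Big(Q\sum_{j>i}\frac{\mu_j(y)}{a_j}\Big)^{1/2}.$$
Since $\mu_j(y)\lesssim d_j/\sqrt N$,
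$$Q\sum_{j>i}\frac{\mu_j(y)}{a_j}\lesssim\frac\Theta{\sqrt N}\sum_{i<j\le J}d_j\Big(\frac K{d_j}\Big)^{2s}\lesssim\Theta\sqrt K\,L\,\Big(\frac KN\Big)^{\min(1/2,\ 2s-1/2)}=o(G^2).$$
The last step uses $s>1/4$. Thus every function in the support of the alternative prior satisfies
$$D\ge\bar r+\bar g/2-o(G)>\bar r+\bar g/3.\tag{6.2}$$

**Statistical distance**

Let $\mathsf P_y$ be the law of $X_i$ given $y$. Put $\mathsf M_r=\int\mathsf P_y\,\mathrm d\pi_r(y)$ for $r=0,1$, and $\pi=\pi_1-\pi_0$. By the Cauchy–Schwarz inequality and a Gaussian integration,
$$\Big(\int|\mathrm d\mathsf M_1-\mathrm d\mathsf M_0|\Big)^2\le\int\frac{(\mathrm d\mathsf M_1-\mathrm d\mathsf M_0)^2}{\mathrm d\mathsf P_0}=\iint\cosh\Big(\frac{\Theta\sqrt{yy'}}{d_i}\Big)^{d_i}\,\mathrm d\pi(y)\,\mathrm d\pi(y').$$
The integrand is a power series in $yy'$. Its coefficients are non-negative and bounded by those of $\exp(\Theta^2yy'/(2d_i))$. The $k$-th moment of $\pi$ vanishes for $k\le p$ and is always at most $2^k$ in absolute value. The right side is therefore at most
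$$\sum_{k>p}\frac{(2\Theta^2/d_i)^k}{k!}\le\sum_{k>p}\mathrm e^{-k}\le n^{-2}.$$

**Conclusion for $s>1/4$**

Replacing $\pi_0$ by $\pi_1$ in the null mixture changes the probability of any event by at most $1/n=o(\delta)$. After this replacement, $y$ has the same law under both mixtures. Given $y$, the two mixtures also give $X_i$ the same law.

Conditioning on $y$ shows that every test for the original problem has sum of errors at least
$$\int\mathcal A(\mu(y))\,\mathrm d\pi_1(y)-o(\delta).$$
We have $\int h\,\mathrm d\pi_1=-\bar g/2$ and $\nu v=o(G)$. The remainder in Lemma 6.1 is $O(N^{-1/2}+KL/N)$, which is $o(\delta)$ by (3.3). The last display thus equals
$$\eta+\Phi'(z)\frac{\bar g}{2\sigma}+o(\delta),$$
which exceeds $\eta$. Together with (6.2), this gives $n\rho^{*2}\ge\bar r+\bar g/3\ge\bar r+cG$. ∎
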